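\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{Margin-closed Gaussian Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian autoregressive time series can always be assembled into a vector autoregression with dependent components. The corresponding problem is studied for stationary Gaussian Markov random fields on $\ZZ^D$ with continuous non-singular spectral densities, where the joint field may have any finite range. On the plane, the answer depends on the number $d$ of variables. For almost every pair of univariate margins with a given neighborhood that includes the nearest neighbors, the only jointly Markov model is independence. If $d\ge3$, then for all Markov margins, every joint field with these margins can be approximated by Markov fields that have exactly the same margins and match any finite set of its cross-covariances. For univariate margins on $\ZZ^D$, this approximation holds when $d\ge 2^{D+1}$. When $d\le 2^{D-1}$, for almost all margins with a given neighborhood containing $\{-1,0,1\}^D$, independence is an isolated point among the joint models of each range. The proofs relate closure under margins to isotropy of Hermitian forms over a function field.
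\end{abstract}

\section{Introduction}
\label{sec:intro}

The Gaussian Markov random field, or conditional autoregressive (CAR) model, is the counterpart of the autoregressive time series for spatial and space-time data on a lattice; see \citet{Besag1974} and \citet{RueHeld2005}. As with a vector autoregression (VAR), the components of a multivariate Markov field are in general not Markov. This conflicts with the usual practice in dependence modeling, where a model is selected for each variable before the variables are linked.

For time series, \citet{ZJN2022} showed how given autoregressive margins can be assembled into a VAR model, and called such models closed under margins; see \citet{ZJN2023} for an extension to regime switching. Their construction imposes conditional independence forward or backward in time, and so relies on the ordering of the index set.

In the spatial literature, models for general CAR margins keep only one of the two Markov properties. The joint and conditional specifications of \citet{Mardia1988}, \citet{Jin2005} and \citet{Sain2011} are jointly Markov, but their margins are generally not all Markov. \citet{Gelfand2003} link CAR margins through square roots of their precision matrices, and the joint precision matrix is then generally not sparse. In continuous space, \citet{Bolin2020} obtain Mat\'ern margins by correlating the noises of stochastic partial differential equations. This gives a Markov model when the marginal precision operators have local square roots. Such square roots always exist for time series, but usually not on the plane \citep{Whittle1954}. To our knowledge, it has not been determined whether some other construction, possibly with a much larger neighborhood, can keep both properties.

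This article answers the question for stationary Gaussian fields on the plane, and shows that the answer is not decided by the existence of square roots. Almost every pair of univariate CAR fields has no jointly Markov model of any range other than independence (Theorem~\ref{thm:two}). With three or more variables, any Markov margins can be assembled, and any dependence that is compatible with them can be approximated (Theorem~\ref{thm:universal}). For $d$ univariate margins on $\ZZ^D$, the change takes place between $d=2^{D-1}$ and $d=2^{D+1}$. Up to the first value, almost all margins whose neighborhood contains $\{-1,0,1\}^D$ admit no continuous family of Markov models of bounded range through independence (Theorem~\ref{thm:multi}). From the second value on, the approximation result holds for all margins.

The powers of two have the same origin as in the bound of \citet{Pfister1967} for Hilbert's 17th problem. Two fields can be linked freely if some finite moving average of one has the same law as a finite moving average of the other (Theorem~\ref{thm:criterion}), and this means that a Hermitian form has a non-trivial zero. The condition is reminiscent of the relation between common factors and disjointness in \citet{Furstenberg1967}. The proofs borrow two classical principles: isotropic unitary groups are generated by transvections \citep{Dieudonne1955}, and anisotropic ones are bounded.

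Section~\ref{sec:gmrf} sets up the notation. Section~\ref{sec:closure} states the results, first for two sub-fields and then for several. Section~\ref{sec:examples} has examples with first-order CAR margins, and Section~\ref{sec:discussion} has concluding remarks. The longer proofs are in the Appendix.

\section{Gaussian Markov random fields}
\label{sec:gmrf}

Let $D\ge2$, and let $\{Z_s\}_{s\in\ZZ^D}$ be a real, zero-mean, stationary $d$-variate Gaussian field. One of the $D$ coordinates may be time. Throughout, a \emph{spectral density} is a continuous function $f$ from the torus $(\RR/2\pi\ZZ)^D$ to the positive definite Hermitian matrices, with $f(-\omega)=\overline{f(\omega)}$. The covariance matrix at lag $h$ is $\Gamma_f(h)=\int e^{ih\cdot\omega}f(\omega)\,d\omega$, where $d\omega$ has total mass one. Matrices carry the operator norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the resulting norms of functions on the torus.

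The field is \emph{Markov with range $r$} if the conditional distribution of $Z_s$ given all other sites depends only on $Z_{s+h}$, $h\in[-r,r]^D$. Equivalently, its precision $Q=f^{-1}$ has the form
\[
 Q=\sum_{h\in[-r,r]^D}\Phi_h z^h,\qquad z_j=e^{i\omega_j},\quad z^h=z_1^{h_1}\cdots z_D^{h_D},
\]
with real matrices $\Phi_{-h}=\Phi_h^T$. The field, or its spectral density, is called \emph{Markov} if this holds for some $r$. Any Laurent polynomial with lags in $[-r,r]^D$ is also said to have range $r$.

Let $R$ and $R_\CC$ be the rings of Laurent polynomials in $z_1,\dots,z_D$ with real and with complex coefficients. Let $K$ be the field of fractions of $R$. For a matrix $M$ of rational functions, put
\[
 M^*(z)=M(z_1^{-1},\dots,z_D^{-1})^T .
\]
For real coefficients, this is the conjugate transpose on the torus, and the same symbol denotes the conjugate transpose of continuous functions there. On $R_\CC$ the operation is $\CC$-linear, that is, the coefficients are \emph{not} conjugated. A matrix with $M^*=M$ is called Hermitian, and a non-zero row vector $v$ with $vMv^*=0$ is called \emph{isotropic} for $M$. We write
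\[
 F=\{a\in K:a^*=a\},\qquad \lambda=z_1-z_1^{-1},\qquad c_j=z_j+z_j^{-1},\qquad x_j=\frac{z_j-1}{z_j+1}.
\]
Note that $\lambda^*=-\lambda$, $x_j^*=-x_j$ and $K=F\oplus F\lambda$.

\section{Closure under margins for Gaussian Markov random fields}
\label{sec:closure}

\subsection{Markov couplings}

Let $\{S_1,\dots,S_n\}$, $n\ge2$, be a partition of $\{1,\dots,d\}$ with $|S_i|=d_i$. The \emph{margins} are given Markov spectral densities $f_i=Q_i^{-1}$ of dimensions $d_i$. A \emph{coupling} is a $d$-variate spectral density with diagonal blocks $f_1,\dots,f_n$. The Markov couplings are the models that are closed under margins with respect to the partition and have these margins. In contrast to \citet{ZJN2022}, the joint range may exceed the ranges of the margins. One Markov coupling always exists, namely independence:
\[
 f_0=\diag(f_1,\dots,f_n),\qquad Q_0=\diag(Q_1,\dots,Q_n).
\]
The next definition describes the case where there are as many as one could hope for.

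\begin{definition}\label{def:universal}
The margins are \emph{universal} if the following holds. For every coupling $g$, every $\mu>0$ with $g>\mu I$ at all frequencies, every positive integer $L$ and every $\varepsilon>0$, there is a Markov coupling $f>\mu I$ with
\begin{equation}\label{eq:universal}
 \Gamma_f(h)=\Gamma_g(h)\ \text{ for } h\in[-L,L]^D,\qquad \|f-g\|_1<\varepsilon .
\end{equation}
\end{definition}

The eigenvalues of a coupling are at most $\tr f_0$. Hence the Kullback--Leibler rate $\frac12\int\{\tr(f^{-1}g)-\log\det(f^{-1}g)-d\}\,d\omega$ also tends to zero with $\varepsilon$.

For results in the other direction, fix a finite neighborhood $\Lambda=-\Lambda\subset\ZZ^D$ with $0\in\Lambda$. The coefficients of the margins $Q_1,\dots,Q_n$ with lags in $\Lambda$ form an open subset of a Euclidean space. The phrase \emph{almost all margins} refers to Lebesgue measure on this set.

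\subsection{Partitions with two sub-fields}

The margins are Schur complements of the joint precision, so they constrain it non-linearly. The following lemma puts the constraint in a form on which a group acts. Let $n=2$ and
\begin{equation}\label{eq:GH}
 J=\diag(I_{d_1},-I_{d_2}),\qquad G=Q_0J,\qquad H=G^{-1}=\diag(f_1,-f_2).
\end{equation}

\begin{lemma}\label{lem:majorant}
Let $f_1,f_2$ be spectral densities, not necessarily Markov. At each frequency, the map $f\mapsto P=2f^{-1}-Q_0$ is a bijection from the positive definite matrices with diagonal blocks $f_1,f_2$ to the positive definite solutions of
\begin{equation}\label{eq:majorant}
 PHP=G.
\end{equation}
If $P$ is such a solution and $\gamma G\gamma^*=G$, then so is $\gamma P\gamma^*$.
\end{lemma}

\begin{proof}
A block diagonal congruence reduces the first statement to $Q_0=I$, where \eqref{eq:majorant} reads $JPJ=P^{-1}$. Write $f=I+C$. Then $P=(I-C)(I+C)^{-1}$ and $C=(I-P)(I+P)^{-1}$, and $f$ has the required blocks if and only if $JCJ=-C$. In that case $I-C=JfJ>0$, so that $P>0$ and $JPJ=P^{-1}$. Conversely, $P>0$ and $JPJ=P^{-1}$ give $f>0$ and $JCJ=-C$. The last statement follows from $\gamma^*H\gamma=H$.
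\end{proof}

In classical terms, $P$ is a Hermite majorant of the indefinite form $G$. What matters here is whether it can be a Laurent polynomial.

\begin{definition}
Two spectral densities $f_1,f_2$ have a \emph{common local factor} if there are non-zero row vectors $v_1,v_2$ over $R$ with $v_1f_1v_1^*=v_2f_2v_2^*$.
\end{definition}

This says that a finite moving average of the first field has the same law as a finite moving average of the second. For rational $f_1,f_2$, it is equivalent to the existence of an isotropic vector $v=(v_1,v_2)\in K^d$ for $H$. Autoregressive time series always have such a factor, since their standardized residuals are white noise.

\begin{theorem}\label{thm:criterion}
Let $n=2$.
\begin{enumerate}
\item[(a)] If the margins have a common local factor $v=(v_1,v_2)$, then they are universal. Moreover, if $v$ is scaled so that $p=v_1f_1v_1^*\in R$, then for every $t\in\RR$,
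\begin{equation}\label{eq:family}
 Q^{(t)}=Q_0+t\lambda\begin{pmatrix}0&-v_1^*v_2\\ v_2^*v_1&0\end{pmatrix}+t^2\lambda\lambda^*p\,v^*v
\end{equation}
is the precision of a Markov coupling.
\item[(b)] If they have no common local factor, then for each $r$ the precisions of the Markov couplings with range $r$ form a bounded set.
\item[(c)] If $H$ has no isotropic vector even in $R_\CC^d$, then each of these sets is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Universality is proved in Appendix~\ref{app:approx}. The matrix $\gamma=I+t\lambda v^*vH$ satisfies $\gamma G\gamma^*=G$, and \eqref{eq:family} equals $(\gamma Q_0\gamma^*+Q_0)/2$. So Lemma~\ref{lem:majorant} gives the rest of (a).

Suppose that $P_1,P_2,\dots$ have a common range, satisfy $P_lHP_l^*=G$, and have norms tending to infinity. A limit point $P\ne0$ of $P_l/\|P_l\|_\infty$ satisfies $PHP^*=0$, so a non-zero row of $P$ is isotropic for $H$. This proves (b). Under the assumption of (c), the same argument shows that the complex solutions with a given range are bounded. They form a complex affine algebraic set, and such a set is finite if it is bounded.
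\end{proof}

Since \eqref{eq:family} is unbounded in $t$, a common local factor is necessary and sufficient for models of a fixed range to come arbitrarily close to singularity. Without one, isolated couplings can still exist; see Example~\ref{ex:two}. The next theorem shows that they are exceptional when there are few variables. It is proved in Appendix~\ref{app:rigid}.

\begin{theorem}\label{thm:two}
Let $n=2$ and $d\le2^{D-1}$. Suppose that $\Lambda\supseteq\{-1,0,1\}^D$, or that $d=2$ and $\Lambda$ contains the $2D$ nearest neighbors of $0$. Then, for almost all margins, independence is the only Markov coupling of any range.
\end{theorem}

\subsection{Partitions with multiple sub-fields}

A \emph{split} $(A,B)$ divides $\{1,\dots,d\}$ into two non-empty sets, each a union of sets $S_i$. The corresponding diagonal blocks of $f$ are denoted by $f_A$ and $f_B$. Several sub-fields are assembled by changing the dependence across one split at a time, with $f_A$ and $f_B$ held fixed. These two blocks are rational, but in general they are no longer Markov after the first step.

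\begin{theorem}\label{thm:universal}
All Markov margins are universal in each of the following cases:
\begin{enumerate}
\item[(a)] $D=2$ and $d\ge3$, for any partition;
\item[(b)] $d\ge4^D$, for any partition;
\item[(c)] any two of the sets $S_i$ are separated by a split with $|A|,|B|\ge2^D$. In particular, this holds if $d\ge2^{D+1}$ and the margins are either univariate or two sub-fields of equal dimension.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:approx} and~\ref{app:factor}. The last theorem gives the restrictions that remain for multiple sub-fields.

\begin{theorem}\label{thm:multi}
The following statements hold for almost all margins.
\begin{enumerate}
\item[(a)] Let $d\le2^{D-1}$ and $\Lambda\supseteq\{-1,0,1\}^D$, with any partition. For every $r$, no sequence of Markov couplings with range $r$, other than $f_0$ itself, has precisions converging to $Q_0$.
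\item[(b)] Let the margins be univariate, with $d$ arbitrary, and let $\Lambda$ contain the nearest neighbors of $0$. Independence is the only coupling whose bivariate sub-fields are all Markov.
\end{enumerate}
\end{theorem}

Part (b) is Theorem~\ref{thm:two} applied to each pair, and part (a) is proved in Appendix~\ref{app:rigid}. By (b), the diagonal VAR model with correlated innovations, in which every sub-process is Markov, has no counterpart for typical margins in any dimension $D\ge2$.

\section{Examples}
\label{sec:examples}

In both examples, $D=2$ and the margins are univariate first-order CAR fields.

\begin{example}[two variables]\label{ex:two}
Let $Q_i=q_i=\alpha_i-\beta_ic_1-\gamma_ic_2$, with $\beta_i,\gamma_i>0$ and $\alpha_i>2\beta_i+2\gamma_i$. If $q_1$ and $q_2$ are proportional, the margins are universal by Theorem~\ref{thm:criterion}(a). Suppose that they are not. By Lemma~\ref{lem:firstorder} and Theorem~\ref{thm:criterion}(c), there are only countably many Markov couplings. Hence, for \emph{every} such pair, no margin-closed model has a continuously varying correlation parameter.

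The couplings with symmetric cross-covariances can be listed. By Lemma~\ref{lem:divide}, $PH$ is a Laurent polynomial, and by \eqref{eq:majorant} it has eigenvalues $1$ and $-1$. Therefore $P_{ii}=Mq_i$ and $P_{12}=bq_1q_2$, with $M,b\in R$. Symmetry means $b=b^*$, and $\det(PH)=-1$ becomes the Pell equation
\[
 M^2-q_1q_2b^2=1 .
\]
If $b\ne0$, the terms of highest total degree show that $(\beta_1z_1+\gamma_1z_2)(\beta_2z_1+\gamma_2z_2)$ is a square in $K$. So there is only independence unless $\beta_1/\gamma_1=\beta_2/\gamma_2$.

If the ratios are equal, rescale and order the variables so that $q_1-q_2=2$. Put $X=(q_1+q_2)/2$, so that $q_1q_2=X^2-1$. The classical descent for Pell's equation now applies. In the field of Laurent series in $1/z_2$ over $\RR(z_1/z_2)$, the solution $X+\sqrt{X^2-1}$ has degree one. Multiply $M+b\sqrt{X^2-1}$ by a power of it to reach degree zero. The new solution and its inverse differ by $2b'\sqrt{X^2-1}$, where $b'=b'^*\in R$. Thus $b'$ has negative degree, which forces $b'=0$. As $M>0$, it follows that $M+b\sqrt{X^2-1}$ is a power of $X+\sqrt{X^2-1}$. Conversely, each power gives a coupling. The coherence is $-b\sqrt{q_1q_2}/(M+1)$, so its possible values are
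\[
 \frac{f_{12}}{\sqrt{f_1f_2}}=\tanh\Bigl(l\,\artanh\sqrt{q_2/q_1}\Bigr),\qquad l\in\ZZ .
\]
For $l=1$, the second field is the first plus an independent field. This shows that the exceptional set in Theorem~\ref{thm:two} contains margins with no common local factor.
\end{example}

\begin{example}[three variables]
Let $q_i=\alpha_i-c_1-c_2$ with $4<\alpha_1<\alpha_2<\alpha_3$. Each pair has only countably many Markov couplings. However, $q_2=\vartheta q_1+(1-\vartheta)q_3$ for some $\vartheta\in(0,1)$. For the split $A=\{1,3\}$, $B=\{2\}$ of $f_0$, a common local factor is
\[
 v_A=\bigl(\sqrt{\vartheta}\,q_1,\ \sqrt{1-\vartheta}\,q_3\bigr),\qquad v_B=q_2,\qquad p=q_2 .
\]
Then \eqref{eq:family} is a family of trivariate Markov fields with range $5$ and exactly these three margins. Its parameter is not restricted by positive definiteness.
\end{example}

\section{Discussion}
\label{sec:discussion}

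For stationary Gaussian fields, the possibility of fitting Markov margins first and assembling them afterwards depends on the number of variables relative to $2^D$. On the plane it fails for almost all pairs, and it always succeeds with three or more variables. Strictly monotone transformations of the components preserve conditional independence, so the same conclusions hold for Gaussian copula models. Full stationarity is essential for the negative result. Two planar fields that are jointly stationary only under a sublattice of index two can be regrouped into a stationary field with $d=4$, to which Theorem~\ref{thm:universal}(a) applies.

Three questions remain. First, the proofs give no useful bound on the range needed in Definition~\ref{def:universal}. Second, for three or more sub-fields, Theorem~\ref{thm:multi}(a) does not exclude couplings far from independence. Third, for $D\ge3$ the threshold is located only within a factor of four for univariate margins, and less precisely for general partitions. Pfister conjectured that (F4) in Appendix~\ref{app:factor} holds in every dimension greater than $2^D$, and \citet{Benoist2019} proved this for $D=2$. The conjecture would imply that the bound $2^{D-1}$ in Theorem~\ref{thm:two} is exact for two sub-fields of equal dimension.

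\appendix

\section{Approximating couplings}
\label{app:approx}

The first lemma provides enough transvections.

\begin{lemma}\label{lem:span}
Let $H$ be an invertible Hermitian matrix over $K$ that has an isotropic vector. The matrices $v^*v$, with $v\in K^d$ isotropic for $H$, span over $F$ the space of Hermitian matrices $M$ with $\tr(MH)=0$.
\end{lemma}

\begin{proof}
The trace pairing of Hermitian matrices is non-degenerate. So it suffices to show that a Hermitian $W$ with $vWv^*=0$ for all such $v$ lies in $FH$. Choose a basis in which $H=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\oplus H'$, and partition $W$ into blocks of sizes $1,1,d-2$. After subtracting a multiple of $H$, assume that $W_{12}^*=-W_{12}$. For $s,t\in F$ and $w\in K^{d-2}$, the vector
\[
 v=\bigl(1,\ t\lambda-\tfrac12s^2wH'w^*,\ sw\bigr)
\]
is isotropic, so $vWv^*$ is the zero polynomial in $s,t$. Taking $s=0$ gives $W_{11}=W_{12}=W_{22}=0$. The coefficients of $s$ and $st$ show that $a+a^*=0$ for $a=W_{13}w^*$ and for $a=\lambda W_{23}w^*$. As $w$ is arbitrary, $W_{13}=W_{23}=0$. Finally, $wW_{33}w^*=0$ for all $w$, so $W_{33}=0$.
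\end{proof}

\begin{lemma}\label{lem:approx}
Let $f$ be a Markov spectral density and $(A,B)$ a split such that $f_A,f_B$ have a common local factor. There is a closed null set $\mathcal N=-\mathcal N$ in the torus with the following property. Let $g_\theta$ be spectral densities that are jointly continuous in the frequency and in a parameter $\theta$ from a compact metric space. Suppose that they have the blocks $f_A,f_B$ and equal $f$ on a fixed neighborhood of $\mathcal N$. Then, for each $\varepsilon>0$, there is a jointly continuous family of Markov spectral densities $f_\theta$, with the blocks $f_A,f_B$, such that $\sup_\theta\|f_\theta-g_\theta\|_\infty<\varepsilon$.
\end{lemma}

\begin{proof}
In this proof, $Q_0$, $G$ and $H$ are defined as in \eqref{eq:GH} from $f_A$ and $f_B$. They have entries in $K$ and no poles on the torus. Let $Q=f^{-1}$ and $P=2Q-Q_0$.

\medskip\noindent\textbf{Step 1: transformations that preserve the Markov property.}
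Let $\mathcal E$ be the set of matrices $\gamma$ over $R$ such that $\gamma G\gamma^*=G$ and $(\gamma-I)Q_0$ has entries in $R$. It is closed under products. For $\gamma\in\mathcal E$, the matrix
\begin{equation}\label{eq:newQ}
 \tfrac12(\gamma P\gamma^*+Q_0)=\gamma Q\gamma^*-\tfrac12\bigl\{(\gamma-I)Q_0\gamma^*+Q_0(\gamma-I)^*\bigr\}
\end{equation}
has entries in $R$. By Lemma~\ref{lem:majorant}, it is the precision of a Markov spectral density with the blocks $f_A,f_B$.

By Lemma~\ref{lem:span}, there are $k=d^2-1$ isotropic vectors $v_j$ for $H$ such that the $v_j^*v_j$ are linearly independent over $F$. Being Hermitian, these matrices are also independent over $K$. Put $N_j=\lambda v_j^*v_jH$, and scale $v_j$ so that $N_j$ and $N_jQ_0$ have entries in $R$. Then
\[
 N_j^2=0,\qquad N_jG+GN_j^*=0,\qquad \tr N_j=0 .
\]
Hence $I+\varphi N_j\in\mathcal E$ for every real, even trigonometric polynomial $\varphi$.

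Some $k\times k$ minor of the array of entries of $N_1,\dots,N_k$ is a non-zero element of $R$. Let $\mathcal N$ be its zero set in the torus. For $\omega\notin\mathcal N$, the $N_j(\omega)$ form a basis of the $k$-dimensional real space
\[
 \mathfrak g(\omega)=\{\xi\in\CC^{d\times d}:\ \xi G(\omega)+G(\omega)\xi^*=0,\ \tr\xi=0\}.
\]

\medskip\noindent\textbf{Step 2: a continuous transformation from $f$ to $g_\theta$.}
Put $P_\theta=2g_\theta^{-1}-Q_0$ and $X=P_\theta P^{-1}$. As a product of two positive definite matrices, $X$ has positive eigenvalues. So the principal logarithm $\xi=\frac12\log X$ is continuous in $(\theta,\omega)$. It vanishes near $\mathcal N$ and satisfies $\xi(-\omega)=\overline{\xi(\omega)}$.

From $XP=PX^*$ we get $\xi P=P\xi^*$, and hence $e^\xi Pe^{\xi^*}=P_\theta$. Equation \eqref{eq:majorant} for $P$ and $P_\theta$ gives $XGX^*=G$, and hence $\xi G+G\xi^*=0$. The trace of $\xi$ is then both real and purely imaginary, so $\xi\in\mathfrak g(\omega)$. It follows that $\xi=\sum_j\varphi_jN_j$, where the $\varphi_j(\theta,\omega)$ are real, continuous, even in $\omega$, and zero near $\mathcal N$.

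\medskip\noindent\textbf{Step 3: polynomial approximation.}
By the Lie product formula,
\[
 e^\xi=\lim_{l\to\infty}\Bigl\{\prod_{j=1}^k\bigl(I+l^{-1}\varphi_jN_j\bigr)\Bigr\}^l
\]
uniformly in $(\theta,\omega)$. Fix a large $l$, and replace each $\varphi_j$ by a Fej\'er mean in $\omega$ of high order. These means are real, even trigonometric polynomials, are continuous in $\theta$, and converge uniformly. This gives a continuous family $\gamma_\theta\in\mathcal E$ that is uniformly close to $e^\xi$. Let $f_\theta$ be the inverse of \eqref{eq:newQ} with $\gamma=\gamma_\theta$.
\end{proof}

Call a split $(A,B)$ \emph{good} if $f_A$ and $f_B$ have a common local factor for every Markov coupling $f$. For $n=2$, the next lemma is the universality statement in Theorem~\ref{thm:criterion}(a).

\begin{lemma}\label{lem:good}
If any two of the sets $S_i$ are separated by a good split, then the margins are universal.
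\end{lemma}

\begin{proof}
Fix $\mu>0$, and let $\mathcal C$ be the convex set of couplings $g>\mu I$. If it is not empty, it contains $f_0$. Call $g\in\mathcal C$ \emph{attainable} if, for all $L$ and $\varepsilon$, some Markov $f\in\mathcal C$ satisfies \eqref{eq:universal}. We first show that if $g$ is attainable, $g+E\in\mathcal C$, and $E_A=E_B=0$ for a good split, then $g+E$ is attainable.

Fix $L$ and $\varepsilon$. Let $\Pi$ truncate a Fourier series to the lags in $[-L,L]^D$, so that $\|\Pi u\|_\infty\le(2L+1)^D\|u\|_1$. Choose $0<\eta<\varepsilon/3$ with $g+E>(\mu+2\eta)I$. Let $\Theta$ be the compact convex set of Hermitian matrices $\theta$ over $R$ with range $L$, $\theta_A=\theta_B=0$ and $\|\theta\|_\infty\le\eta$.

For a small $\delta\in(0,1)$, take a Markov $f\in\mathcal C$ with $\Pi f=\Pi g$ and $\|f-g\|_1<\delta\eta$. Let $\mathcal N$ be as in Lemma~\ref{lem:approx}. The open symmetric set $\Omega=\{\omega\notin\mathcal N:\|f(\omega)-g(\omega)\|<\eta\}$ has measure greater than $1-\delta$. Take an even continuous function $0\le\chi\le1$ with compact support in $\Omega$ and $\int(1-\chi)\,d\omega<\delta$. Put
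\[
 g_\theta=f+\chi(E+\theta),\qquad\theta\in\Theta .
\]
On $\Omega$ we have $f+E+\theta>\mu I$, so $g_\theta\in\mathcal C$ by convexity. Lemma~\ref{lem:approx} gives Markov couplings $f_\theta\in\mathcal C$ as close to $g_\theta$ as we wish. If $\delta$ and this distance are small enough, then
\[
 u(\theta)=f_\theta-f-E-\theta=(f_\theta-g_\theta)-(1-\chi)(E+\theta)
\]
satisfies $\|u(\theta)\|_1\le\eta(2L+1)^{-D}$ for all $\theta$. Thus $\theta\mapsto-\Pi u(\theta)$ maps $\Theta$ continuously into itself, and has a fixed point by Brouwer's theorem. At this point $\Pi f_\theta=\Pi(g+E)$ and $\|f_\theta-g-E\|_1\le3\eta<\varepsilon$, as required.

Now let $g\in\mathcal C$ be arbitrary. Write $g-f_0=\sum_{i<j}E_{ij}$, where $E_{ij}$ is zero outside the blocks $(i,j)$ and $(j,i)$. Start from the attainable coupling $f_0$ and add the terms $E_{ij}/l$ in cyclic order, $l$ times each. All partial sums are uniformly within $O(1/l)$ of the segment from $f_0$ to $g$, so they lie in $\mathcal C$ for large $l$. By induction they are attainable, and the last of them is $g$.
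\end{proof}

\section{Finding common local factors}
\label{app:factor}

Put $\tau=-x_1^2$. Then $F=\RR(\tau,x_2/x_1,\dots,x_D/x_1)$, and $(a+bx_1)(a+bx_1)^*=a^2+\tau b^2$ for $a,b\in F$. Write $\langle a_1,\dots,a_k\rangle$ for the quadratic form $\sum_ja_jt_j^2$ over $F$. The values of $\sum_ja_jw_jw_j^*$, $w_j\in K$, are therefore those of $\langle1,\tau\rangle\otimes\langle a_1,\dots,a_k\rangle$. A $k$-fold \emph{Pfister form} is a product $\langle1,b_1\rangle\otimes\cdots\otimes\langle1,b_k\rangle$ with non-zero $b_j$. The following known facts are used; the first three can be found in \citet{Lam2005}.

\begin{enumerate}
\item[(F1)] The non-zero values of a Pfister form $\pi$ form a group, and $\pi$ represents $a\ne0$ if and only if $\pi\otimes\langle1,-a\rangle$ is isotropic. If $\pi=\langle1\rangle\perp\pi'$ and $\pi'$ represents $b\ne0$, then $\pi\cong\langle1,b\rangle\otimes\pi_1$ for a Pfister form $\pi_1$.
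\item[(F2)] Over a field of transcendence degree $D$ over $\RR$, every $D$-fold Pfister form represents every non-zero sum of squares \citep{Pfister1967}.
\item[(F3)] A form of dimension greater than $2^D$ is isotropic over $F(\sqrt{-1})$, by the Tsen--Lang theorem. An anisotropic form over $F$ that is isotropic over $F(\sqrt{-1})$ has a subform $\langle c,c\rangle$.
\item[(F4)] Over a field of transcendence degree $D$ over $\RR$, a form of dimension at least $2^{D+2}$ is isotropic if it has signature zero at every ordering \citep{ElmanLam1973,ElmanLam1976}.
\end{enumerate}

Call $a\in F\setminus\{0\}$ \emph{positive} if $a\ge0$ on the torus, wherever it is defined. On the torus $x_j=i\tan(\omega_j/2)$, so the generators of $F$ take all real values with $\tau>0$. By the Artin--Lang theorem, a positive element is greater than zero in every ordering of $F$ with $\tau>0$. By Artin's theorem on preorderings, it then has the form $s_1+\tau s_2$, where $s_1,s_2$ are sums of squares.

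\begin{lemma}\label{lem:pfister}
If $\rho$ is a $(D-1)$-fold Pfister form over $F$, then $\pi=\langle1,\tau\rangle\otimes\rho$ represents every positive element.
\end{lemma}

\begin{proof}
The argument is Pfister's. The form $\pi$ represents $\tau$ and all non-zero sums of squares. By the group property, it suffices to represent a non-zero element $s+\tau$, where $s\ne0$ is a sum of squares. The form $\pi\otimes\langle1,-(s+\tau)\rangle$ has the subform $\langle1,\tau,-(s+\tau)\rangle$, whose last two entries add up to $-s$. By (F1), it is isometric to $\langle1,-s\rangle\otimes\pi_1$ with $\pi_1$ a $D$-fold Pfister form. This is isotropic by (F2), so $\pi$ represents $s+\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We verify the assumption of Lemma~\ref{lem:good}. Let $f$ be a Markov coupling and $(A,B)$ a split with $|A|\ge|B|$. By Gram--Schmidt orthogonalization over $K$, the blocks $f_A$ and $f_B$ are congruent to $\diag(a_1,\dots,a_{|A|})$ and $\diag(b_1,\dots,b_{|B|})$, with positive entries. After clearing denominators, any non-trivial solution over $K$ of
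\begin{equation}\label{eq:iso}
 \sum_ja_ju_ju_j^*=\sum_jb_jw_jw_j^*
\end{equation}
gives a common local factor.

(a) Here $|A|\ge2$. Lemma~\ref{lem:pfister}, with $\rho=\langle1,a_2/a_1\rangle$ and the element $b_1/a_1$, solves \eqref{eq:iso}. So every split is good.

(b) Here $|A|\ge2^{2D-1}$. The form $\rho_0=\langle a_1,\dots,a_{|A|}\rangle$ and its subforms take positive values at all non-zero vectors. Repeated use of (F3) gives forms $\rho_1,\rho_2,\dots$ such that $\langle1,1\rangle\otimes\rho_{j+1}$ is a subform of $\rho_j$ and $2\dim\rho_{j+1}\ge\dim\rho_j-2^D$. Hence
\[
 \dim\rho_{D-1}+2^D\ge2^{1-D}\bigl(|A|+2^D\bigr)>2^D .
\]
So $\rho_0$ has a subform $c\langle1,1\rangle^{\otimes(D-1)}$ with $c$ positive. Lemma~\ref{lem:pfister}, applied to $b_1/c$, solves \eqref{eq:iso}. Again every split is good.

(c) Let $|B|\ge k=2^D$. The form $\langle1,\tau\rangle\otimes\langle a_1,\dots,a_k,-b_1,\dots,-b_k\rangle$ has dimension $2^{D+2}$. Its first factor has signature zero at the orderings with $\tau<0$, and its second factor has signature zero at the others. By (F4) it is isotropic, so the split is good.
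\end{proof}

\section{Excluding couplings}
\label{app:rigid}

In this appendix, divisibility refers to the factorial ring $R_\CC$. Let $V$ be the complex vector space of block diagonal Hermitian matrices over $R_\CC$ with lags in $\Lambda$. Since $*$ is $\CC$-linear, all equations below are polynomial equations in the coefficients. The real points of a proper algebraic subset of $V$ have measure zero.

Let $e_1<\dots<e_k$, $k=2^{D-1}$, be the vectors in $\{0,1\}^D$ with even coordinate sum, in lexicographic order. Let $e_{k+1}=(2,\dots,2)$ and $\psi=\prod_j(1-x_j^2)$. For $l=0,1,2$, the function $4x_j^l/(1-x_j^2)$ equals $c_j+2$, $z_j-z_j^{-1}$ and $c_j-2$, respectively. So each $x^{e_a}/\psi$ is a Hermitian Laurent polynomial with lags in $\{-1,0,1\}^D$.

\subsection{Two sub-fields}

The main idea is to vary the margins along a complex projective line on which $G$ is never isotropic. Along such a line, only finitely many matrices $PH$ with a given range can occur.

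\begin{lemma}\label{lem:firstorder}
If $\alpha\beta\gamma\ne0$, then $q=\alpha+\beta c_1+\gamma c_2$ is prime. If $q'=\alpha'+\beta'c_1+\gamma'c_2$ is not a constant multiple of $q$, then $q\nmid q'$, and $\diag(q,q')$ has no isotropic vector in $R_\CC^2$.
\end{lemma}

\begin{proof}
The polynomial $z_1q$ is quadratic in $z_1$, with leading and constant coefficient $\beta$. If it factors, its roots are units $u,u^{-1}$, so that $\alpha+\gamma c_2=-\beta(u+u^{-1})$. Units are monomials, so the right side has at most two terms, whereas the left side has three. Thus $q$ is prime. By comparing extreme degrees in each variable, a quotient $q'/q\in R_\CC$ must be constant. Finally, as $q^*=q$, the multiplicity of $q$ is odd in a non-zero $quu^*$ and even in a non-zero $q'ww^*$.
\end{proof}

\begin{lemma}\label{lem:pencil}
Under the assumptions of Theorem~\ref{thm:two}, there are $G',G''\in V$ such that $sG'+tG''$ has no isotropic vector in $R_\CC^d$ for any $(s,t)\in\CC^2\setminus\{0\}$.
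\end{lemma}

\begin{proof}
If $\Lambda\supseteq\{-1,0,1\}^D$, take
\[
 sG'+tG''=\psi^{-1}\diag\bigl(sx^{e_a}+tx^{e_{a+1}}:\ a=1,\dots,d\bigr).
\]
An isotropic vector would give polynomials $u_a(x)$, not all zero, with
\[
 \sum_a(sx^{e_a}+tx^{e_{a+1}})\,u_a(x)u_a(-x)=0 .
\]
The lexicographically lowest exponent of a non-zero summand is congruent modulo $2$ to $e_a$ if $s\ne0$, and to $e_{a+1}$ if $s=0$. In both cases these classes are distinct for different $a$. So the lowest term of the sum cannot cancel.

For $d=2$ and nearest neighbors, take the diagonal entries $s+t+s(c_1+c_2)$ and $s-t+t(c_1-c_2)$. For $(s,t)\ne0$ they are linearly independent over $\CC$, and at least one of them has three non-zero coefficients. Lemma~\ref{lem:firstorder} applies.
\end{proof}

The next two proofs use the following observation. Let $M$ be Hermitian over $R_\CC$, and let $p=p^*$ be a prime that divides $\det M$. Then, for any matrix $Y$ over $R_\CC$,
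\begin{equation}\label{eq:rankone}
 Y(\adj M)Y^*\equiv0\pmod p\quad\Longrightarrow\quad Y\adj M\equiv0\pmod p .
\end{equation}
Indeed, $*$ acts on the field of fractions of $R_\CC/(p)$. Over this field $\adj M$ is Hermitian of rank at most one, so it equals $cuu^*$ for a column $u$. Then $c(Yu)(Yu)^*=0$ implies $c=0$ or $Yu=0$.

\begin{lemma}\label{lem:divide}
Let $n=2$, and suppose that $\det Q_1$ and $\det Q_2$ are non-associated primes. If $Q$ is the precision of a Markov coupling and $P=2Q-Q_0$, then $T=PH$ is a Laurent polynomial, and
\begin{equation}\label{eq:T}
 T^2=I,\qquad TG=GT^* .
\end{equation}
\end{lemma}

\begin{proof}
The identities follow from \eqref{eq:majorant} and $P=P^*$. Moreover, $P(\adj G)P^*=(\det G)G$. By \eqref{eq:rankone}, both primes divide $P\adj G$. Their product is $\pm\det G$, so $T=P\adj G/\det G$ has entries in $R_\CC$.
\end{proof}

\begin{lemma}\label{lem:prime}
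If $\Lambda$ contains the nearest neighbors of $0$, then $\det Q_1$ and $\det Q_2$ are non-associated primes for almost all margins.
\end{lemma}

\begin{proof}
We use Bertini's theorem in the following form \citep[Th\'eor\`eme~6.3]{Jouanolou1983}. If a morphism from a smooth irreducible complex variety to affine space has an image of dimension at least two, then the inverse image of a general affine hyperplane is irreducible and reduced.

Primality is proved by induction on the dimension $l$ of a margin, together with Fubini's theorem. Write the precision as $\left(\begin{smallmatrix}q&b\\ b^*&Q'\end{smallmatrix}\right)$ with $q$ scalar. Its determinant is $qM-N$, where $M=\det Q'$ and $N=b(\adj Q')b^*$. For $l=1$, take $M=1$ and $N=0$.

For $l\ge2$, we may assume that $M$ is prime. It does not divide $\adj Q'$, because $\det\adj Q'=M^{l-2}$. By \eqref{eq:rankone}, it fails to divide some diagonal entry of $\adj Q'$. Hence $M\nmid N$ when $b$ is a suitable unit vector, and therefore for almost all $b$.

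For $l\ge1$, with $M$ and $N$ coprime, apply Bertini's theorem on $\{z\in(\CC\setminus\{0\})^D:M(z)\ne0\}$ to the map with coordinates $N/M$ and $z^h+z^{-h}$, $h\in\Lambda\setminus\{0\}$. These include $c_1$ and $c_2$, so the image has dimension at least two. Scaling the equation of the hyperplane shows that $qM-N$ is prime in $R_\CC[1/M]$ for almost all $q$. As it is coprime to $M$, it is prime in $R_\CC$.

Finally, given $Q_1$, choose a zero of $\det Q_1$. For almost all $Q_2$, the determinant $\det Q_2$ does not vanish there, so the two primes are not associated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $V_r$ be the set of $G\in V$ for which \eqref{eq:T} has a solution $T$ over $R_\CC$ that has range $r$ and is not block diagonal. By Lemmas~\ref{lem:divide} and~\ref{lem:prime}, almost all margins that have a Markov coupling other than independence have $G\in\bigcup_rV_r$. So it suffices to show that each $V_r$ lies in a proper algebraic subset of $V$. Suppose that this fails for some $r$. As $V_r$ is constructible, it then contains a non-empty Zariski open set $V'$.

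Consider three conditions on a pair $(G',G'')\in V^2$:
\begin{enumerate}
\item[(i)] $G'\in V'$;
\item[(ii)] no $sG'+tG''$ with $(s,t)\ne0$ has an isotropic vector with range $r$;
\item[(iii)] $\det G'\ne0$, and the two diagonal blocks of $G''G'^{-1}$ have coprime characteristic polynomials over $\CC(z)$.
\end{enumerate}
Each defines a non-empty Zariski open set. For (ii), openness holds because $(s,t)$ and the isotropic vector range over projective spaces, and Lemma~\ref{lem:pencil} gives an example. For (iii), an example is $G'=I$, $G''=J$. Fix a pair that satisfies all three.

Let $\mathcal T$ be the set of $T$ with range $r$ that satisfy \eqref{eq:T} for some $G=sG'+tG''$, $(s,t)\ne0$. It is an affine algebraic set, since it is a projection along a projective line. It is also bounded. Otherwise, take $T_l\in\mathcal T$ with norms tending to infinity, and corresponding $G_l$ with $|s_l|^2+|t_l|^2=1$. By \eqref{eq:T}, $T_lG_lT_l^*=G_l$. A limit point $(T,G)$ of $(T_l/\|T_l\|_\infty,G_l)$ has $T\ne0$ and $TGT^*=0$, contrary to (ii). Hence $\mathcal T$ is finite.

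By (i), $G'+tG''\in V_r$ for infinitely many $t$. So some $T\in\mathcal T$ that is not block diagonal satisfies \eqref{eq:T} for two values of $t$. By linearity, $TG'=G'T^*$ and $TG''=G''T^*$. Thus $T$ commutes with $G''G'^{-1}$. By (iii), $T$ is block diagonal, which is a contradiction.
\end{proof}

\subsection{Multiple sub-fields}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(a)]
Fix $r$ with $\Lambda\subseteq[-r,r]^D$. Consider the algebraic set of pairs $(Q_0,Q)$, where $Q_0=\diag(Q_1,\dots,Q_n)\in V$, the matrix $Q$ is Hermitian over $R_\CC$ with range $r$, and
\[
 Q_i\,(\adj Q)_{S_i,S_i}=(\det Q)I,\qquad i=1,\dots,n .
\]
Its fiber over $Q_0$ contains $Q_0$ and the precisions of all Markov couplings with range $r$. By upper semicontinuity of fiber dimension, the $Q_0$ that are not isolated in their own fibers form an algebraic subset of $V$. It suffices to show that this subset is proper. We show that it does not contain
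\[
 Q_0=\psi^{-1}\diag(x^{e_1},\dots,x^{e_d}).
\]

Suppose that the fiber contains an irreducible curve $\mathcal Y$ through $Q_0$, and regard the coefficients of $Q$ as functions on $\mathcal Y$. Expand $Q$ as a power series at $x=0$, put $x_j=y_j^2$, and define
\[
 \widetilde Q=\bigl(\psi\,y^{-e_a-e_b}Q_{ab}\bigr)_{a,b\le d}=I+\sum_{m\in\ZZ^D}C_my^m .
\]
The exponents $m$ that occur are bounded below in each coordinate. The entries of all the $C_m$ lie in one finite-dimensional space of regular functions on $\mathcal Y$. They vanish at $Q_0$, and they are not all identically zero. The equations of the fiber give
\begin{equation}\label{eq:unitdiag}
 (\adj\widetilde Q)_{aa}=\det\widetilde Q,\qquad a=1,\dots,d .
\end{equation}
Let $|m|$ denote the coordinate sum of $m$. The entry $(C_m)_{ab}$ is zero unless $m\equiv e_a+e_b\pmod2$. In that case, $Q_{ba}(x)=Q_{ab}(-x)$ gives
\begin{equation}\label{eq:sign}
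 (C_m)_{ba}=(-1)^{|m+e_a+e_b|/2}(C_m)_{ab}.
\end{equation}

Fix $w\in\RR^D$ with positive coordinates that are linearly independent over the rationals. Let $\nu$ be the order of vanishing at a point of the smooth projective model of $\mathcal Y$, and let $\nu(C_m)$ be its minimum over the entries. Note that $\nu(C_m)$ is bounded below, and that $w\cdot m$ is below any given bound for only finitely many of the exponents.

\medskip\noindent\textbf{Step 1.}
We claim that there are no $\nu$ and $\sigma>0$ for which
\begin{equation}\label{eq:min}
 \min_m\{\nu(C_m)+\sigma\,w\cdot m\}=0
\end{equation}
and $w\cdot m$ has the same strict sign at all minimizers.

Suppose otherwise. For minimizers $m,m'$, the integers $\nu(C_m),\nu(C_{m'})$ have the same strict sign, and $w\cdot\{\nu(C_{m'})m-\nu(C_m)m'\}=0$. So the minimizers are positive multiples of one primitive vector $m_0$. Give a term $cy^m$ the weight $\nu(c)+\sigma\,w\cdot m$. On series whose terms have non-negative weights, a ring homomorphism is obtained by discarding the terms of positive weight and replacing each remaining $c$ by its leading coefficient in a fixed local parameter. It sends $\widetilde Q$ to a matrix polynomial $U(t)$ over $\CC$ in $t=y^{m_0}$, with $U(0)=I$ and $U\ne I$. By \eqref{eq:unitdiag}, $U^{-1}$ has unit diagonal.

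If $a\ne b$ and $U_{ab}\ne0$, then $e_a+e_b\equiv m_0\pmod 2$, and $U_{ab}$ contains only odd powers of $t$. The congruence determines $b$ from $a$, so $U$ is a direct sum of blocks of sizes one and two. A block of size one equals $1$. For a block $\{a,b\}$, the sum $|m_0|$ is even. The sign in \eqref{eq:sign} is therefore the same for all odd multiples of $m_0$, and $U_{ba}=\pm U_{ab}$. The unit diagonal of $U^{-1}$ gives $U_{aa}=U_{bb}=U_{aa}^2\mp U_{ab}^2$, that is,
\[
 (2U_{aa}-1)^2\mp4U_{ab}^2=1 .
\]
The left side factors in $\CC[t]$ as a difference of two squares. Both factors are constant, and hence so are $U_{aa}$ and $U_{ab}$. Thus $U=I$, a contradiction.

\medskip\noindent\textbf{Step 2.}
Take $\nu$ at a point above $Q_0$, so that $\nu(C_m)>0$ for all $m$. Suppose that $w\cdot m<0$ for some $m$ with $C_m\ne0$. Let $\sigma$ be the minimum of $\nu(C_m)/(-w\cdot m)$ over these $m$. Then \eqref{eq:min} holds with $w\cdot m<0$ at all minimizers, contrary to Step~1.

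So all exponents satisfy $m=0$ or $w\cdot m>0$, and we may take constant terms in \eqref{eq:unitdiag}. The matrix $I+C_0$ is diagonal and invertible over the function field of $\mathcal Y$, and its inverse has unit diagonal. Hence $C_0=0$.

\medskip\noindent\textbf{Step 3.}
Some entry of some $C_m$ is not constant, and so has a pole. Take $\nu$ at this pole, and let $\sigma>0$ be the maximum of $-\nu(C_m)/(w\cdot m)$ over the $m$ with $C_m\ne0$. The maximum is attained, because $\nu(C_m)$ is bounded below and $w\cdot m\to\infty$. Then \eqref{eq:min} holds with $w\cdot m>0$ at all minimizers. This contradicts Step~1, so the curve $\mathcal Y$ does not exist.
\end{proof}

\end{document}
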